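# A short proof of the $n^{2/3}$ bound for the stochastic Traveling Salesperson Problem for Dubins' vehicle

Claude

*Autonomous unpublished manuscript*

*Abstract*— Savla, Frazzoli and Bullo showed that a vehicle with a fixed minimum turn radius can tour $n$ independent uniform points of a fixed rectangle along a path of length $O(n^{2/3})$, with high probability. We give an elementary proof of this bound. A greedy rule sorts the points into levels, each level is served in one left-to-right pass, and one union bound controls the number of levels. The constants are explicit, and the failure probability is exponentially small in $n^{2/3}$. A separate short argument proves the bound for the original bead-tiling algorithm.

## I. INTRODUCTION

The Traveling Salesperson Problem (TSP) asks for a shortest closed path through $n$ given points. For independent uniform points in a planar rectangle, the Euclidean optimum grows like $\sqrt n$ [2]. The answer changes if the path must be followed by Dubins' vehicle [3], which moves only forward and cannot turn more tightly than a given radius. We refer to this version as the DTSP. It is a standard model for a fixed-wing aircraft that must fly over a list of sites.

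Enright and Frazzoli [4] proved that the expected cost of the DTSP on uniform points is $\Omega(n^{2/3})$. The matching upper bound is the main result of Savla, Frazzoli and Bullo [1, Theorem 2.4]; see also [5], [6]. Their RECURSIVE BEAD-TILING ALGORITHM sweeps the region about $\log_2 n$ times, using ever larger curved cells. Its analysis follows the unserved targets from one scale to the next by a layered induction, with stochastic domination and Chernoff bounds at each step. Adler and Karaman [7] determined the order of growth for a broad class of vehicles. The later upper bound of Adler, Gal and Karaman [8], for vehicles that can reverse, again rests on a hierarchy of nested cells.

The work closest to our method concerns disk scheduling. There, Andrews, Bender and Zhang [9] divide requests into groups that can each be served in one rotation. Bachmat [10] estimates the cost for random requests through generalized increasing subsequences, including for seek functions with vanishing derivative at the origin, like the parabola in (1) below. Our greedy rule is the classical coloring by longest paths, due to Gallai and Roy and familiar from Mirsky's theorem [11]. Our counting lemma is a version of the upper bound for Hölder last-passage percolation in Berger and Torri [12, Theorem 2.1]. We prove everything that we use.

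This article makes two contributions. The main one is the observation that these elementary ideas give the $O(n^{2/3})$ bound for the DTSP with no tiling, no sequence of scales and no concentration inequality. The whole proof is in Sections II-B to II-D. Second, because the theorem in [1] is phrased for one particular algorithm, Section II-E proves it for that algorithm too, replacing the layered induction by a one-line recursion. The two proofs are independent, apart from one shared fact about Dubins' paths.

*Notation*

Fix a minimum turn radius $\rho>0$. A *Dubins' path* is a continuously differentiable unit-speed planar curve whose heading is $(1/\rho)$-Lipschitz, so that its curvature is at most $1/\rho$ almost everywhere. A *configuration* is a position together with a heading. A *tour* is a Dubins' path that ends in its initial configuration, and $\mathrm{DTSP}_\rho(P)$ is the infimum of the lengths of tours through the set $P$.

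An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\rho$ and the region. We write $s^+=\max(s,0)$.

## II. THE STOCHASTIC DTSP

Throughout, $P$ consists of $n$ targets drawn independently and uniformly from a fixed rectangle $\mathcal Q=[0,W]\times[0,H]$. As in [1], the vehicle may leave $\mathcal Q$. We ignore null events, such as two targets sharing a coordinate.

### A. A lower bound

The upper bounds do not use this subsection. It is needed only to interpret them as approximation guarantees, which requires the lower bound with high probability rather than in expectation. That version is known [7], [8], and the underlying estimate goes back to [13]. We include a proof for completeness.

*Theorem 2.1: (Lower bound)* For every $\rho>0$, $\mathrm{DTSP}_\rho(P)\in\Omega(n^{2/3})$ with high probability.

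*Proof:* Cut a tour of length $L$ into $\lceil 4L/\rho\rceil$ pieces of length at most $\rho/4$. Along each piece the tangent stays within $\pi/4+1/4<\pi/3$ of one coordinate axis. The piece is therefore the graph, over that axis, of a function with $|f''|\le 8/\rho$ almost everywhere.

Fix $k+2$ targets and condition on their abscissae $x_0<\dots<x_{k+1}$. Put $d_i=x_{i+1}-x_{i-1}$ for $1\le i\le k$, so that $\sum d_i\le 2W$. If these targets lie on such a graph over the $x$-axis, then each $y_{i+1}$ is within $4d_i^2/\rho$ of the value extrapolated linearly from the preceding two targets. By the arithmetic-geometric mean inequality, this has probability at most
$$\prod_{i=1}^k\frac{8d_i^2}{\rho H}\le\left(\frac{32W^2}{\rho Hk^2}\right)^k .$$
There are at most $n^2(en/k)^k$ choices of targets, and the other axis is treated in the same way. Take $k=\lceil Cn^{1/3}\rceil$ with $C$ large. With high probability no piece of any tour contains $k+2$ targets, and then every tour through $P$ has $\lceil 4L/\rho\rceil\ge n/(k+1)$. ∎

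### B. A constructive upper bound

Call two points $(x,y)$ and $(x',y')$ *compatible* if
$$|y-y'|\le\frac{(x-x')^2}{4\rho}. \tag{1}$$
Otherwise they *conflict*. Distinct compatible points have different abscissae. We need two maneuvers.

**(P1)** *Two compatible points of $\mathcal Q$ at horizontal distance $a>0$ are joined, from left to right, by a Dubins' path that starts and ends heading in the positive $x$-direction and has length at most $a(1+W/(4\rho))$.*

Translate the points to $(0,0)$ and $(a,b)$. Define $f$ by $f(0)=f'(0)=0$, with $f''=4b/a^2$ on $(0,a/2)$ and $f''=-4b/a^2$ on $(a/2,a)$. Then $f(a)=b$ and $f'(a)=0$. By (1), the graph has curvature at most $|f''|\le 1/\rho$. Since $f$ is monotone, the length is at most $a+|b|\le a+aW/(4\rho)$.

**(P2)** *Any two configurations whose positions are at distance $d$ are joined by a Dubins' path of length at most $d+15\rho$.*

Let $c$ and $c'$ be the centers of their left-turn circles of radius $\rho$. Follow the first circle until heading in the direction of $c'-c$, move straight by the vector $c'-c$, and finish along the second circle. (If $c=c'$, just follow the circle.) The length is at most $2\pi\rho+(d+2\rho)+2\pi\rho$.

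### C. The algorithm

The LEVEL ALGORITHM has two steps.

(i) Process the targets from bottom to top. Give each target $p$ the level
$$h(p)=1+\max\{h(q):\ q\in P \text{ is lower than } p \text{ and conflicts with } p\},$$
where $\max\emptyset=0$. Let $K$ be the largest level.

(ii) For each level, make one pass through its targets from left to right, using (P1). Link the $K$ passes into a tour using (P2).

Conflicting targets receive different levels, so targets of equal level are compatible and step (ii) is feasible. The algorithm takes $O(n^2)$ arithmetic operations.

*Lemma 2.2: (Number of levels)* For every integer $k\ge1$,
$$\Pr[K>k]\le n\left(\frac{4e\,n\sqrt{\rho H}}{W\,k^{3/2}}\right)^{k}.$$

*Proof:* A target of level $j>1$ conflicts with a lower target of level $j-1$. Hence, if $K>k$, there are $k+1$ targets which, listed from bottom to top, each conflict with the next.

Fix $k+1$ targets and condition on their ordinates $y_0<\dots<y_k$. The corresponding abscissae $x_0,\dots,x_k$ remain independent and uniform on $[0,W]$. The $i$-th conflict requires $x_i$ to fall within $2\sqrt{\rho(y_i-y_{i-1})}$ of $x_{i-1}$. Revealing the abscissae in order, we see that all $k$ conflicts occur with probability at most
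$$\prod_{i=1}^k\frac{4\sqrt{\rho\,(y_i-y_{i-1})}}{W}\le\left(\frac4W\sqrt{\frac{\rho H}{k}}\right)^k .$$
The last step is the arithmetic-geometric mean inequality for the gaps $y_i-y_{i-1}$, whose sum is at most $H$. Multiplying by the number of choices, $\binom n{k+1}\le n^{k+1}/k!\le n(en/k)^k$, gives the claim. ∎

### D. A bound on the length of the solution

Let $\mathrm L_{\mathrm{Lev},\rho}(P)$ be the length of the resulting tour, and set
$$\Lambda=2W+H+\frac{W^2}{4\rho}+15\rho .$$

*Lemma 2.3: (Length of the tour)* $\mathrm L_{\mathrm{Lev},\rho}(P)\le\Lambda K$.

*Proof:* The horizontal steps of a pass add up to at most $W$, so by (P1) the pass has length at most $W+W^2/(4\rho)$. By (P2), the link that follows it has length at most $W+H+15\rho$. ∎

*Theorem 2.4: (Upper bound)* Let $P$ consist of $n\ge1$ independent uniform points of $\mathcal Q$, let $\rho>0$, and put $k_n=\lceil 8(\rho H/W^2)^{1/3}n^{2/3}\rceil$. With probability at least $1-n2^{-k_n}$,
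$$\mathrm{DTSP}_\rho(P)\le \mathrm L_{\mathrm{Lev},\rho}(P)\le\Lambda k_n .$$
In particular, both lengths belong to $O(n^{2/3})$ with high probability.

*Proof:* For $k=k_n$, the expression in parentheses in Lemma 2.2 is at most $4e/8^{3/2}<1/2$. Now apply Lemma 2.3. ∎

By Theorem 2.1, the LEVEL ALGORITHM is within a constant factor of optimal with high probability. Since $K\le n$ always, its expected length is at most $\Lambda(k_n+n^22^{-k_n})$, which is also $O(n^{2/3})$.

### E. The same bound for bead tiling

We now treat the algorithm of [1] itself. Its cells are specified there through figures, so we first write them in coordinates.

*1) Beads:* Let $0<l\le\rho$. Let $g:[0,2l]\to[0,\infty)$ be symmetric about $l$, with $g(0)=g'(0)=0$, and let its graph over $[0,l]$ consist of two tangent arcs of radius $\rho$ and horizontal extent $l/2$, bending first left and then right. Then $g'(l)=0$ and $(g')^2\le1/3$. The *bead* is the set $\{0\le x\le 2l,\ |y|\le g(x)\}$, and its thickness is
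$$w=2g(l)=4\rho\left(1-\sqrt{1-l^2/(4\rho^2)}\right).$$
On $[0,l]$ we have $g(x)+g(l-x)=w/2$. Hence the bead has area $lw$, and its translates by the vectors $a(l,w/2)+b(l,-w/2)$, $(a,b)\in\mathbb Z^2$, tile the plane. For large $n$, choose $l$ so that $lw=WH/(2n)$. Then $l\in\Theta(n^{-1/3})$ and $w\in\Theta(n^{-2/3})$.

*2) Phases:* There are $m=\lfloor\log_2n\rfloor+1$ phases. The *meta-beads* of phase $2j+1$ are the dyadic $2^j\times2^j$ blocks of indices $(a,b)$. For $j\ge1$, each such block is divided into two meta-beads of phase $2j$ by pairing its four sub-blocks. The choice of pairing does not matter below.

In each phase the vehicle serves at least one target in every meta-bead that still contains an unserved one. In phase $2j+1$ it does so by traversing each horizontal row of $2^j\times2^j$ blocks once. In phase $2j$ it traverses those rows twice, once for each half of a block. It then visits any remaining targets along shortest Dubins' paths, in any order and with any headings, and closes the tour. Denote the total length by $\mathrm L_{\mathrm{RecBTA},\rho}(P)$.

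*Theorem 2.5: (Upper bound for bead tiling)* Let $P$ consist of $n$ independent uniform points of $\mathcal Q$, and let $\rho>0$. Then $\mathrm L_{\mathrm{RecBTA},\rho}(P)\in O(n^{2/3})$ with probability $1-o(n^{-2})$. Moreover, with high probability no target remains after phase $m$.

The recursion (2) below is that of the Derrida–Retaux model [15]. Its study by generating functions goes back to Collet, Eckmann, Glaser and Martin [14].

*Proof: Length of the phases.* A block can be crossed from its left tip to its right tip through any one of its points. Follow bead edges to the left tip of the bead containing the point, cross that bead along the graph of $tg$ for a suitable $t\in[-1,1]$, and continue along bead edges. All junctions have horizontal tangents, and all slopes are at most $1$ in magnitude. The curvature of $tg$ is $|tg''|/(1+t^2(g')^2)^{3/2}$. This is nondecreasing in $|t|\le1$ because $(g')^2\le1/2$, so it is at most $1/\rho$.

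Consider phase $i$ and let $j=\lfloor i/2\rfloor$, so that $2^j\le\sqrt{2n}$. The blocks have width $2^{j+1}l$ and height $2^jw\in O(1)$. They lie tip to tip in rows spaced $2^{j-1}w$ apart, so $O(2^{-j}n^{2/3})$ rows meet $\mathcal Q$. Traversing a row across $\mathcal Q$ and moving on by (P2) costs $O(1+2^jl)$. The phase therefore costs $O(2^{-j}n^{2/3}+n^{1/3})$, and the $m$ phases together cost $O(n^{2/3})$.

In phase $m$ we have $2^j\in\Theta(\sqrt n)$, so each row has $O(1)$ blocks meeting $\mathcal Q$. The number $M$ of meta-beads of that phase meeting $\mathcal Q$ is thus $O(n^{1/6})$.

*Remaining targets.* For a bead $B$ containing $n_B$ targets, let $r(B)=(n_B-1)^+$. For a meta-bead $B$ made of $B'$ and $B''$ from the preceding phase, let
$$r(B)=\big(r(B')+r(B'')-1\big)^+ . \tag{2}$$
By induction, at most $r(B)$ targets remain in $B$ after its phase. Let $R$ be the sum of $r(B)$ over the meta-beads of phase $m$.

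Keep the tiling fixed, and for the moment draw a Poisson number $N$ of targets, with mean $n$. The counts $n_B$ are then independent Poisson variables with means at most $1/2$. Put $u(B)=\mathrm E[4^{r(B)}]-1$. Every integer $s\ge0$ satisfies $4^{(s-1)^+}-1\le(4^s-1)/4$. Hence $u(B)\le(e^{3/2}-1)/4<1$ for a bead, and by independence
$$u(B)\le\frac{u(B')+u(B'')+u(B')u(B'')}{4}$$
for a larger meta-bead. It follows inductively that $u(B)\le(3/4)^{i-1}$ in phase $i$. Since $\log_2(4/3)>1/6$,
$$\mathrm E[4^R-1]\le\exp\big(M(3/4)^{m-1}\big)-1\longrightarrow0 .$$

Adding targets cannot decrease $R$. So, with exactly $n$ targets, $\mathrm E[4^R-1]$ is at most the Poisson value divided by $\Pr[N\ge n]$. As $\Pr[N\ge n]\to1/2$, it still tends to $0$. Markov's inequality now gives $\Pr[R\ge1]\to0$ and $\Pr[R\ge\log_2n]\in o(n^{-2})$. By (P2), each remaining target adds $O(1)$ to the length, and both claims follow. ∎

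## III. CONCLUSIONS

For uniform targets in a fixed rectangle and a fixed turn radius, the $O(n^{2/3})$ bound on the DTSP comes down to one count. If the greedy rule needs more than $k$ passes, then some rising sequence of targets has $k$ consecutive conflicts. The expected number of such sequences is at most $n(Cn/k^{3/2})^k$, which is negligible once $k$ is a large multiple of $n^{2/3}$. We have not tried to optimize the constants. Allowing non-horizontal headings at the targets, and serving targets on the return trips, are natural ways to reduce them.
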